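# On the Number of Examples Needed to Derive a Position-Specific Score Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A position-specific score matrix (PSSM) of width $L$ accepts a sequence if some window of $L$ letters reaches a threshold score. We determine how many labeled, unaligned sequences are needed to derive an unknown PSSM when each sequence consists of $n$ i.i.d. letters from a fixed alphabet $\Sigma$. We assume that $L/\ln n\to\infty$, that $\ln\ln L=o(\ln\ln n)$, and that the fraction of positive sequences tends to a constant in $(0,1)$. If one possibly noisy label carries $J$ bits, the critical number of examples is
$$\frac{(|\Sigma|-1)\,L\,\log_2\ln n}{2J},$$
and the transition is all-or-nothing. Any constant factor above this number, for every target, every PSSM that best fits the examples has vanishing error with high probability. Any constant factor below it, for a suitable random target, no method does asymptotically better than a constant prediction. Under the same assumptions we determine how well a PSSM can fit random labels.

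## 1 Introduction

Position-specific score matrices (PSSMs) are a standard description of binding sites and other sequence motifs. The training data often say only whether a sequence contains a site, and not where it is. Akutsu, Bannai, Miyano and Ott [1] formalized this as the search for a PSSM that separates positive from negative sequences. They proved that the search is NP-hard, and solvable in polynomial time for matrices of bounded size.

A separating matrix is useful only if it also classifies new sequences correctly, and long sequences offer many opportunities for separation by accident. We therefore study the following question: *given random sequences labeled by an unknown PSSM, how many are needed before a PSSM that fits them must be right?* Let $n$ be the length of the sequences, $L$ the width of the matrix, and $d=(|\Sigma|-1)L$. The general theory of multiple-instance learning shows that $O(d\log n)$ examples suffice for any fixed accuracy [12].

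We show that the answer is governed by
$$m^*=\frac d2\log_2\ln n .$$
Suppose that the letters are i.i.d., that $L/\ln n\to\infty$ and $\ln\ln L=o(\ln\ln n)$, and that both classes have constant probability. The conditions on $L$ hold, for example, for $L=(\ln n)^a$ with any $a>1$. Labels may be flipped at random, and $J$ denotes the mutual information between the true and the observed label.

- With $(1-\delta)m^*/J$ examples, the labels given by a suitable random PSSM cannot be distinguished from coin tosses (Theorem 1).
- With $(1+\delta)m^*/J$ examples, every PSSM of minimum training error has error $o(1)$ with high probability (Theorem 3). This holds for every target, with no condition on its entries, its margin or its overlap with its own shifts.

Thus, to first order, the worst-case number of examples does not depend on the accuracy required.

We also consider labels that are unrelated to the sequences. Under the same assumptions we find the satisfiability threshold of the problem of [1], and the optimal training error beyond it (Theorem 4). For balanced labels the threshold is $m^*$. Rubin, Monasson and Sompolinsky [11] predicted a capacity of this form for a model neuron, the tempotron, by non-rigorous methods. Their explanation, that two classifiers decorrelate at a very small angle, also underlies our lower bound. When $L$ is a large constant multiple of $\ln n$, we determine the number of examples up to a constant factor (Corollary 1).

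The main difficulty is to show that the PSSMs close to a given one produce few labelings, although their scores may have ties at many scales and their hits may overlap. We do this with an anti-concentration inequality for the best window score (Lemma 7).

## 2 Deriving a PSSM from Random Examples

Fix an alphabet $\Sigma$ of size $\sigma\ge2$ and a distribution $\pi$ on it with $\pi_{\min}=\min_a\pi(a)>0$. We also write $\pi$ for its powers. A *word* is an element of $\Sigma^L$, and a *random sequence* is an element of $\Sigma^n$ with law $\pi$. The *windows* of a sequence are its $n-L+1$ substrings of length $L$.

**Definition 1 (PSSM and classifier)**
A PSSM $f$ consists of columns $f_1,\dots,f_L:\Sigma\to\mathbb R$ and gives a word $z$ the score $f(z)=\sum_if_i(z_i)$. The *classifier* $c=(f,\Theta)$ has $c(X)=1$ if some window of $X$ has score at least $\Theta$, and $c(X)=0$ otherwise. Its *rate* is $\Pr[c(X)=1]$.

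**Problem 1 (Derivation of a PSSM with fewest errors)**
Given $m$ examples $(X,y)\in\Sigma^n\times\{0,1\}$, find a classifier minimizing the *training error*, the fraction of examples with $c(X)\ne y$.

The problem of [1] asks for training error zero.

Fix $\beta_0\in(0,1)$ and $\nu\in[0,1/2)$. A *target* is a classifier $c_0$, one for each $n$, whose rate tends to $\beta_0$. It generates independent examples in which $X$ is random and $y$ is $c_0(X)$ flipped independently with probability $\nu$. The *error* of a predictor $c$ is $\mathrm{err}(c)=\Pr[c(X)\ne c_0(X)]$, so that
$$\Pr[c(X)\neq y]=\nu+(1-2\nu)\,\mathrm{err}(c).\tag{1}$$
With $h$ the binary entropy in bits, put
$$\beta=\beta_0(1-\nu)+(1-\beta_0)\nu,\qquad J=h(\beta)-h(\nu)>0 .$$

Write $\ell=\ln n$ and $b=\ln L$. Throughout, $n\to\infty$ and
$$L\ge C_0\ell,\qquad b=\ell^{o(1)},\tag{2}$$
where $C_0$ is a sufficiently large constant depending on $\pi$. In particular, every word has probability at most $n^{-2}$. We say so explicitly when we also need $L/\ell\to\infty$. The letter $C$ denotes constants independent of $n$, which may change from line to line. Inequalities are asserted for large $n$, and "w.h.p." means with probability tending to 1.

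For a sum $S$ of independent $[0,1]$-valued variables we use the Chernoff bounds $\Pr[S\ge t]\le2^{-t}$ for $t\ge6\,\mathbb ES$, and $\Pr[S\le\mathbb ES/2]\le e^{-\mathbb ES/8}$.

**Lemma 1 (Chow [3]).** Given a finite list of vectors $v_j$, a set of the form $A=\{j:\langle w,v_j\rangle\ge t\}$ is determined by $|A|$ and $\sum_{j\in A}v_j$.

(Proof) Let $A'$ have the same size and sum. Then $\langle w,v_j\rangle-t$ has the same sum over $A\setminus A'$ as over $A'\setminus A$. The first sum is nonnegative and all terms of the second are negative. So $A'\subseteq A$, and $A'=A$. □

A *top set* is a set of words of the form $\{z:f(z)\ge t\}$.

**Definition 2 (Regular sequence)**
A sequence is *regular* if, for every top set $B$, at most $6n\pi(B)+L^4$ of its windows lie in $B$, and at least one does when $\pi(B)\ge L^4/n$. A classifier is *trivial* if it accepts every regular sequence.

**Lemma 2.** A random sequence is regular with probability at least $1-e^{-L^2}$.

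(Proof) Encode words by their $\sigma L$ letter indicators. By Lemma 1 there are $e^{O(L^2)}$ top sets. Divide the windows into $L$ classes according to their position modulo $L$. Each class consists of between $n/(2L)$ and $n/L$ independent words. For a fixed $B$, the first condition therefore fails with probability at most $L2^{-L^3}$, and the second with probability at most $e^{-L^3/2}$. Take a union bound. □

Score matrices can be rewritten as log-odds matrices by exponential tilting, as in Karlin and Altschul [7]. We need a version with bounds that are uniform over all PSSMs. For a product distribution $q=q_1\times\dots\times q_L$ of full support, put
$$s_i(a)=\ln\frac{q_i(a)}{\pi(a)},\qquad r_i=\max_as_i(a)-\min_as_i(a),\qquad \eta_i=\|\sqrt{q_i}-\sqrt\pi\|.$$
Norms are Euclidean, and $r_i$ is the *range* of column $i$. Markov's inequality gives $\pi(s\ge t)\le e^{-t}$. For any two distributions, $\langle\sqrt p,\sqrt{p'}\rangle=1-\frac12\|\sqrt p-\sqrt{p'}\|^2$.

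**Definition 3 (Normal form)**
A classifier $(s,\theta)$ with $s$ as above is a *normal form* if all $r_i>0$, $\ \sum_i\eta_i^2\le2\ell$, and $\theta\ge\ell-6b$.

**Lemma 3.** Every nontrivial classifier $(f,\Theta)$ is equal, as a function, to a normal form. If $f$ gives all words distinct scores, each $s_i$ can be taken to be $\lambda f_i$ plus a constant, with a common $\lambda>0$.

(Proof) If necessary, lower $\Theta$ slightly and perturb $f$, so that all scores are distinct and $\{f\ge\Theta\}$ is unchanged. Let $B$ be the smallest top set of $f$ with $\pi(B)\ge L^4/n$. Then $\pi(B)\le2L^4/n$. Since the classifier is nontrivial, $\Theta>\min_Bf$.

Let $q_i(a)$ be proportional to $\pi(a)e^{\lambda f_i(a)}$. As $\lambda$ goes from $0$ to $\infty$, $q(B)$ goes continuously from $\pi(B)$ to 1. Choose $\lambda$ with $q(B)=1/2$, and let $I=\min_Bs$. The threshold $\theta$ corresponding to $\Theta$ exceeds $I$.

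From $1/2\ge e^I\pi(B)$ we get $I\le\ell$. Since $s<I$ outside $B$,
$$e^{-\sum_i\eta_i^2/2}\ge\sum_z\sqrt{q(z)\pi(z)}\ge\sum_{z\notin B}q(z)e^{-I/2}\ge\tfrac12e^{-\ell/2}.$$
Hence $\sum_i\eta_i^2\le2\ell$.

To bound $I$ from below, draw two independent words from $q$ and change the first into the second one letter at a time. Every intermediate word has law $q$. With probability $1/4$ the path starts in $B$ and ends outside it. So for some $i$,
$$\frac1{4L}\le\sum q(z)q_i(a)=\sum q(z')q_i(z_i)\le e^I\sum\pi(z')\le\frac{e^I\pi(B)}{\pi_{\min}}.$$
Here $z'$ is $z$ with its $i$-th letter replaced by $a$, and the sums run over the pairs $(z,a)$ with $z\in B$ and $z'\notin B$. Thus $e^I\ge n\pi_{\min}/(8L^5)\ge n/L^6$. □

Fix a letter $a_0$. Let $u_i=(s_i(a)-s_i(a_0))_{a\ne a_0}$ and $u=(u_1,\dots,u_L)\in\mathbb R^d$. Put $\tilde u_i=u_i$ if $r_i\le2$, and $\tilde u_i=0$ otherwise. For any two columns,
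$$C^{-1}\min(r_i,1)\le\eta_i\le C\min(r_i,1),\tag{3}$$
$$r_i\le1\ \Longrightarrow\ \|u_i-\tilde u'_k\|\le C\|\sqrt{q_i}-\sqrt{q'_k}\|.\tag{4}$$
Indeed, on columns of range at most 2 all probabilities are at least $e^{-2}\pi_{\min}$, so $u_i$ and $\sqrt{q_i}$ are Lipschitz functions of each other. Moreover, if $r_i\le1$ and $r'_k>2$, then $\|\sqrt{q_i}-\sqrt{q'_k}\|$ is bounded away from zero.

Put $q_i=\pi$ for $i\notin\{1,\dots,L\}$, and define
$$D_t(q,q')^2=\sum_{i\in\mathbb Z}\|\sqrt{q_i}-\sqrt{q'_{i-t}}\|^2 .$$
Two normal forms are *near* if $D_t(q,q')^2\le48b$ for some $|t|<L$, and *far* otherwise.

**Lemma 4.** If normal forms $c$ and $c'$ are far, then $|\mathrm{Cov}(c(X),c'(X))|\le L^{-3}$.

(Proof) Let $X'$ be an independent copy of $X$. Let $X^{(i)}$ and $X^{[i]}$ be $X$ with, respectively, its $i$-th letter and its first $i$ letters taken from $X'$. Telescope $c'(X)-c'(X')$ and exchange $X_i$ with $X'_i$. This gives the standard identity (see [2])
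$$\mathrm{Cov}(c,c')=\tfrac12\sum_{i=1}^n\mathbb E\big[(c(X)-c(X^{(i)}))(c'(X^{[i-1]})-c'(X^{[i]}))\big].$$
The $i$-th product vanishes unless $s(W)\ge\theta$ and $s'(W')\ge\theta'$ for a window $W$ of $X$ or $X^{(i)}$ and a window $W'$ of $X^{[i-1]}$ or $X^{[i]}$, both covering position $i$. There are at most $4L^2$ such pairs. For each, the probability is at most $(L^6/n)\,\mathbb Ee^{(s(W)+s'(W'))/2}$.

This expectation factors over positions. Let $p,p'$ be the two column distributions at a position, with $\pi$ used outside a window. If the two sequences share their letter there, the factor is $\langle\sqrt p,\sqrt{p'}\rangle$. If their letters are independent, it is $\langle\sqrt p,\sqrt\pi\rangle\langle\sqrt{p'},\sqrt\pi\rangle$. Both are at most $\exp(-\|\sqrt p-\sqrt{p'}\|^2/4)$. So the expectation is at most $L^{-12}$, and $|\mathrm{Cov}(c,c')|\le2L^{-4}$. □

## 3 Deriving a PSSM from Too Few Examples

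We use the fact that a ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(C\rho/\sqrt d)^d$.

**Lemma 5.** There is a set $\mathcal C$ of at least $2^{(1-o(1))m^*}$ pairwise far normal forms whose rates are within $1/n$ of $\beta_0$.

(Proof) For $v\in[1,2]^d$, take the PSSM with $f_i(a_0)=0$ whose other entries are given by $v$. For almost every $v$ all word scores are distinct. Accepting one more word changes the rate by at most $1/n$, so some threshold gives a rate within $1/n$ of $\beta_0$. This classifier is nontrivial. It has a normal form with $u=\lambda v$ and $\lambda\le r_i\le2\lambda$.

By (3), $L\min(\lambda,1)^2\le C\ell$, so $\lambda\le1/2$ if $C_0$ is large. On the other hand, $\mathbb E_\pi s\le0$ and $\theta\ge\ell/2$. Hoeffding's inequality gives
$$n^{-2}\le\pi(s\ge\theta)\le\exp\big(-\ell^2/(8\lambda^2L)\big),$$
so $\lambda^2\ge\ell/(16L)$.

Suppose that the normal form of $v'$ is near that of $v$. By (4), $\lambda'v'$ is within $C\sqrt b$ of one of fewer than $2L$ zero-padded shifts of $\lambda v$. This remains true when $\lambda'$ is rounded up to a multiple of $1/L$. Thus $v'$ lies in one of at most $2L^2$ balls of radius $C\sqrt{bL/\ell}$ determined by $v$. Their total volume is at most $2L^2(Cb/\ell)^{d/2}=2^{-(1-o(1))m^*}$. Since $[1,2]^d$ has volume 1, a greedy choice gives $\mathcal C$. □

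In the *null model*, the sequences are random and the labels are independent Bernoulli($\beta$) variables, independent of the sequences.

**Theorem 1.** Assume (2). Let $m/m^*\to\alpha>0$ with $\alpha J<1$, and choose the target uniformly from $\mathcal C$. Then the law of the $m$ examples has total variation distance $o(1)$ from the null model. Every learning rule, whatever its running time and the form of its output, has expected error at least $\min(\beta_0,1-\beta_0)-o(1)$.

(Proof) We use a soft-covering argument in the manner of Wyner [14]. Let $P(y\mid x)$ be the probability of observing label $y$ when the true label is $x$. Let $P_0$ be the Bernoulli($\beta$) law, and let $\mathbb E_0$ denote expectation in the null model. The likelihood ratio of target $c$ is
$$\Lambda_c=\prod_{(X,y)}\frac{P(y\mid c(X))}{P_0(y)},$$
where the product runs over the examples.

Choose $J'>J$ with $\alpha J'<1$, and let $\Lambda'_c=\Lambda_c\mathbf 1[\Lambda_c\le2^{mJ'}]$. Under target $c$, $\log_2\Lambda_c$ is a sum of $m$ bounded i.i.d. terms of mean $J+o(1)$. Hence $\mathbb E_0\Lambda'_c=1-o(1)$, uniformly in $c$. Also $\mathbb E_0(\Lambda'_c)^2\le2^{mJ'}=o(|\mathcal C|)$.

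For $c\neq c'$, Lemma 4 shows that $(c(X),c'(X))$ is within $O(L^{-3})$ in law of two independent Bernoulli($\beta_0$) variables. Since $m\le L^2$,
$$\mathbb E_0\Lambda_c\Lambda_{c'}=\Big(\sum_y\frac{\mathbb E[P(y\mid c(X))P(y\mid c'(X))]}{P_0(y)}\Big)^m=(1+O(L^{-3}))^m=1+o(1).$$
So the average of the $\Lambda'_c$ has mean $1-o(1)$ and variance $o(1)$. The average of the $\Lambda_c$ is at least as large and has mean 1. It therefore tends to 1 in $L^1$, which is the first claim.

Apply this claim to $m+1$ examples. No rule predicts the last label from the remaining data with error below $\min(\beta,1-\beta)-o(1)$. The second claim follows from (1). □

## 4 Counting the Labelings Produced by PSSMs

We will count labelings by rounding the entries of a PSSM. Rounding can change the label of a sequence whose best score is close to the threshold, so we first show that such sequences are rare. Two published results are used.

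- **Kane's theorem [6].** For an intersection of $K\ge2$ halfspaces in $\{0,1\}^k$, the average over points of the number of coordinates whose flip changes membership is $O(\sqrt{k\log K})$.
- **The Kolmogorov–Rogozin inequality [10].** Let $Q(\xi,\lambda)=\sup_x\Pr[x\le\xi\le x+\lambda]$. For independent $\xi_p$ and $0<\lambda_p\le\lambda$,
$$Q\Big(\sum_p\xi_p,\lambda\Big)\le C\lambda\Big(\sum_p\lambda_p^2(1-Q(\xi_p,\lambda_p))\Big)^{-1/2}.$$

The next lemma adapts to our setting the Littlewood–Offord theorem for polytopes of O'Donnell, Servedio and Tan [8]. Random buckets are also used in [6, 8].

**Lemma 6.** Let $A\ge1$ and $\Delta>0$. Consider at most $e^A$ functions $g_j(X)=\sum_pg_{jp}(X_p)$ of independent letters with law $\pi$, and let $r_{jp}$ be the range of $g_{jp}$. If $\sum_p\min(r_{jp}/\Delta,1)^2\ge N$ for every $j$, then for every $\theta$,
$$\Pr\big[|\max_jg_j(X)-\theta|\le2\Delta\big]\le C\sqrt{A/N}.$$

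(Proof) Let $C_1\ge32$ be a large constant and $k=\lfloor N/C_1\rfloor$. We may assume $k\ge128A$, since otherwise the bound is trivial. Throw the positions independently and uniformly into $k$ buckets. Let $X'$ be an independent copy of $X$. For $z\in\{0,1\}^k$, let $X^z$ use $X'$ on the buckets where $z$ is 1 and $X$ elsewhere.

Fix $j$ and give position $p$ the weight $\min(r_{jp}/\Delta,1)^2$. Call a bucket *rich* if its weight is at least $C_1/2$. If fewer than half of the buckets are rich, some set of $\lceil k/2\rceil$ buckets has at most half of its expected weight. This has probability at most $2^ke^{-N/16}\le e^{-k}$.

The *gain* of a bucket is the sum of $\xi_p=g_{jp}(X'_p)-g_{jp}(X_p)$ over its positions. Each $\xi_p$ is symmetric and takes each of the values $\pm r_{jp}$ with probability at least $\pi_{\min}^2$. Apply the Kolmogorov–Rogozin inequality to the nonconstant terms, with $\lambda=8\Delta$ and $\lambda_p=\min(r_{jp},\Delta)$. For large $C_1$, the gain of a rich bucket exceeds $4\Delta$ with probability at least $1/4$. Given the buckets, the gains are independent. Thus, except with probability $2e^{A-k/64}$, every $j$ has at least $k/16$ buckets of gain greater than $4\Delta$.

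The set $\{z:\max_jg_j(X^z)\le\theta+2\Delta\}$ is an intersection of at most $e^A$ halfspaces. If the last event holds and $|\max_jg_j(X)-\theta|\le2\Delta$, then $z=0$ is in this set and at least $k/16$ of its neighbors are not. For each $z$, the pair $(X^z,X^{1-z})$ has the law of $(X,X')$. So the expected number of membership-changing flips is the same at every $z$, and it is $O(\sqrt{kA})$ by Kane's theorem. The required probability is therefore at most $C\sqrt{A/k}+2e^{-k/128}$. □

Applying Lemma 6 to all windows takes $A=\ell$, which is too large for our purpose. We instead reveal enough letters to locate the few windows that can reach the threshold, while keeping enough letters of those windows hidden. For a normal form $(s,\theta)$, let $S_j$ be the score of the $j$-th window of a random sequence, and let $S_{\max}=\max_jS_j$.

**Lemma 7.** Let $(s,\theta)$ be a normal form, $0<\Delta\le1$, $0<\varphi\le1/2$ and $w_i=\min(r_i/\Delta,1)^2$. Let $T$ consist of some number, possibly zero, of the columns of largest range. Put
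$$\tau^2=\sum_{i\notin T}\min(r_i,1)^2,\qquad N=\varphi\sum_{i\notin T}w_i .$$
Then
$$\Pr\big[|S_{\max}-\theta|\le2\Delta\big]\le C\sqrt{(\varphi\tau^2+b)/N}+1/L.$$

(Proof) We may assume $N\ge144b$. Let $A=C_2(\varphi\tau^2+b)$ for a large constant $C_2$. For a set $V$ of positions, let $S_j^V$ be the part of $S_j$ contributed by positions in $V$.

*The hidden positions.* Let $R$ contain each position independently with probability $\varphi$, independently of $X$. Cut the sequence into blocks of $L^{10}$ positions, the last possibly shorter. Among the windows contained in a block, call the first one maximizing $S_j^{R^c}$ the *leader*. Obtain $U$ from $R$ by deleting the positions occupied by the columns $T$ of the leaders.

The set $U$ depends only on $R$ and the letters outside $R$. Reveal $R$ and the letters outside $U$. The letters in $U$ are then still independent with law $\pi$.

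Call window $j$ *live* if $S_j^{U^c}\ge\theta-2-A$ and its columns falling in $U$ have $\sum w_i\ge N/2$. This is determined by what has been revealed. Since $\mathbb E\exp(S_j^{U^c})=\mathbb E\exp(S_j)=1$, the expected number of live windows is at most $L^6e^{A+2}$. Except with probability $O(L^{-2})$, there are at most $L^8e^A$ of them. In that case, by Lemma 6, the best live score is within $2\Delta$ of $\theta$ with conditional probability at most $C\sqrt{A/N}$.

It remains to show that, except with probability $O(L^{-2})$, every window with $S_j\ge\theta-2$ is live.

*Change of measure.* Let $P_j$ be the measure with density $e^{S_j}$. Under it, window $j$ has law $q$, and the laws of the other letters and of $R$ are unchanged. Every event $E\subseteq\{S_j\ge\theta-2\}$ satisfies $\Pr[E]\le(e^2L^6/n)P_j(E)$. At most $n/L^9$ windows cross a block boundary, and together they contribute $O(L^{-3})$. For a window $j$ inside a block it suffices to prove
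$$P_j(S_j\ge\theta-2\text{ and $j$ is not live})=O(L^{-8}).\tag{5}$$

*The leader resembles window $j$.* The leader of this block is $j+t$ for one of at most $L^{10}$ values of $t$. Write $D_t=D_t(q,q)$. For fixed $t$,
$$P_j\big(S_{j+t}^{R^c}\ge S_j^{R^c}\big)\le\mathbb Ee^{(S_j^{R^c}+S_{j+t}^{R^c})/2}=\prod_{i\in\mathbb Z}\Big(1-\frac{1-\varphi}2\|\sqrt{q_i}-\sqrt{q_{i-t}}\|^2\Big)\le e^{-D_t^2/4}.$$
Hence the leader has $D_t^2\le72b$, except with $P_j$-probability $L^{-8}$.

*The hidden columns of window $j$.* For every $t$ with $D_t^2\le72b$,
$$\sum_{i\notin T+t}\eta_i^2\le C\tau^2+144b,\qquad\sum_{i\notin T+t}w_i\ge\sum_{i\notin T}w_i=N/\varphi .$$
The first bound follows from the triangle inequality and (3). The second holds because $T$ carries the largest $w_i$.

Restrict both sums to the columns of window $j$ that fall in $R$. By the Chernoff bounds, the first becomes at most $C(\varphi\tau^2+b)$ and the second remains at least $N/2$, except with probability $2L^{-18}$. A union bound covers all such $t$. For the leader's $t$, the restricted sums run over exactly the columns of window $j$ in $U$.

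Condition now on $R$ and the letters outside $R$, and suppose that these events hold. Under $P_j$, the conditional mean of $\exp(S_j^U)$ is the product, over those columns, of
$$\sum_aq_i(a)^2/\pi(a)\le1+4\eta_i^2/\pi_{\min}.$$
It is therefore at most $\exp(C(\varphi\tau^2+b))$. For large $C_2$, Markov's inequality gives $S_j^U\le A$ except with probability $L^{-8}$. Then $S_j\ge\theta-2$ implies that $j$ is live. This proves (5). □

We also need an entropy form of the symmetrization argument of Vapnik and Chervonenkis [13].

**Lemma 8.** Let $M\to\infty$, let $a\ge0$ be fixed, and let $\mathcal F$ be a family of maps from examples to a fixed finite set $Y$. Suppose that for each fixed $k$, w.h.p. $\mathcal F$ induces at most $2^{(a+o(1))M}$ patterns on $kM$ i.i.d. examples. Let $P_F$ be the law of $F$, and $\hat P_F$ its empirical law on $M$ examples. Then for each fixed $\xi>0$, w.h.p. every $F\in\mathcal F$ satisfies
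$$\sum_{x\in Y}\hat P_F(x)\log_2\frac{\hat P_F(x)}{P_F(x)+\xi}\le a+\xi.\tag{6}$$
Consequently, w.h.p. $\sup_F\|\hat P_F-P_F\|\le C\sqrt a+o(1)$.

(Proof) Choose $k$ so that $1/k$ and $\log_2\frac k{k-1}$ are at most $\xi/2$. If some $F$ violates (6), select one, and draw $(k-1)M$ further examples. With probability at least $1/2$, its empirical law $Q$ on all $kM$ examples satisfies $Q\le P_F+\xi$. Then $\mathrm{KL}(\hat P_F\|Q)>a+\xi$, with the divergence in bits.

Condition on the unordered $kM$ examples, so that the first $M$ form a uniform subset. For a fixed pattern with empirical law $Q$, this subset has empirical law $\hat P$ with probability at most
$$\frac{M!}{\prod_x(M\hat P(x))!}\prod_x\Big(\frac{kQ(x)}{k-1}\Big)^{M\hat P(x)}\le2^{-M(\mathrm{KL}(\hat P\|Q)-\xi/2)}.$$
A union bound over the patterns and the at most $(M+1)^{|Y|}$ values of $\hat P$ proves (6). For the last claim, normalize $P_F+\xi$, apply Pinsker's inequality, and let $\xi$ tend to zero. □

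For the rest of this section assume $L/\ell\to\infty$. Then $\ell b=o(m^*)$, as one sees by treating $L\le\ell^2$ and $L>\ell^2$ separately. Choose $\omega\to\infty$ so slowly that $\omega=\ell^{o(1)}$ and $\omega\ell b=o(m^*)$. Put
$$H=\lceil\omega\ell\rceil,\qquad N_0=\omega b,\qquad\Delta_0=N_0^{-1/2}.$$
Then $N_0\le H=o(L)$ and $L^{O(H)}=2^{o(m^*)}$.

**Lemma 9.** There is $\gamma=o(1)$ with the following property. Every normal form has a scale $\Delta\in(0,1]$ and a set $T'$ of at most $3H$ columns such that $\Pr[|S_{\max}-\theta|\le2\Delta]\le\gamma$, and one of the following holds:

- (a) $\Delta=\Delta_0$, and $r_i\le1$ outside $T'$;
- (b) $\sum_{i\notin T'}r_i^2\le2N_0\Delta^2$, and $r_i\le\Delta$ outside $T'$.

(Proof) By (3), $\sum_i\min(r_i,1)^2\le C\ell$. So whenever $\Delta=\Delta_0$, the set $T'=\{i:r_i>1\}$ satisfies (a). In each case below, Lemma 7 gives the bound $\gamma=C\omega^{-1/2}+1/L$.

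If at least $H$ columns have $r_i\ge\Delta_0$, use $T=\emptyset$, $\varphi=1/2$ and $\Delta=\Delta_0$. Here $\tau^2\le C\ell$ and $N\ge H/2$.

Otherwise let $T$ be the $H$ columns of largest range, so that $r_i<\Delta_0$ outside $T$. If $\tau^2\ge2$, use $\varphi=1/\tau^2$ and $\Delta=\Delta_0$. Here $N=N_0$.

If $\tau^2<2$, choose $\Delta$ with $\sum_{i\notin T}\min(r_i/\Delta,1)^2=2N_0$. Such a $\Delta\le\Delta_0$ exists, because the sum is below $2N_0$ at $\Delta_0$ and tends to $L-H$ as $\Delta\to0$. With $\varphi=1/2$ we again have $N=N_0$. The set $T'=T\cup\{i:r_i>\Delta\}$ has at most $H+2N_0$ elements and satisfies (b). □

**Theorem 2.** Assume (2) and $L/\ell\to\infty$. Let $c_0$ be a normal form, and draw $M=\Theta(m^*)$ random sequences. Then w.h.p.

- (i) all classifiers together induce at most $2^{(1+o(1))m^*}$ labelings of these sequences;
- (ii) the normal forms near $c_0$ induce at most $2^{o(m^*)}$ labelings.

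(Proof) W.h.p. all the sequences are regular, so the trivial classifiers give one labeling. We treat the two families of normal forms together.

*Rounding.* Take a member $c=(s,\theta)$, with $\Delta$ and $T'$ from Lemma 9. Let $v$ be $u/\Delta$ with the columns in $T'$ set to zero. Put $\kappa=1/(3\sqrt{bL})$. Round each entry of $v$, independently and without bias, to an adjacent multiple of $\kappa$. Add $\Delta$ times the rounding errors to the corresponding entries of $s$, and call the resulting PSSM $g$. Define
$$c^-=(g,\theta+\Delta),\qquad c^+=(g,\theta-\Delta).$$

By Hoeffding's inequality, $\Pr[|g(z)-s(z)|\ge t\Delta]\le2L^{-18t^2}$ for every word $z$. Call $z$ *good* if
$$|g(z)-s(z)|<\Delta\big(1+(\theta-2-s(z))_+\big),$$
and *bad* otherwise. A good word with $s(z)\ge\theta-2$ has $|g(z)-s(z)|<\Delta$. A good word with $s(z)<\theta-2$ has $g(z)<\theta-\Delta$. So on a sequence with only good windows we have $c^-\le c\le c^+$, and $c^-=c^+$ unless $|S_{\max}-\theta|\le2\Delta$.

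Group the words by the integer part $t$ of $(\theta-2-s(z))_+$. Group $t$ has probability at most $L^6e^{t+3}/n$, and it contains at most $7L^6e^{t+3}$ windows of a regular sequence. Each of its words is bad with probability at most $2L^{-18(1+t)^2}$. Summing over $t$, the expected $\pi$-measure of the bad words is at most $L^{-11}/n$. Likewise, a given regular sequence has a bad window with probability at most $L^{-11}$.

Since $M\le L^2$, some rounding has no bad window in the sample and has bad words of measure at most $L^{-10}/n$. For this rounding, $c^-\le c\le c^+$ on the sample, and
$$\Pr[c^-(X)\ne c^+(X)]\le\gamma+L^{-10},\qquad\pi(g\ge\theta-\Delta)\le L^7/n.\tag{7}$$
Let $\mathcal B$ be the set of all pairs $(c^-,c^+)$ that arise from some rounding of some member of the family and satisfy (7). This set does not depend on the sample.

*Counting the rounded vectors.* There are $L^{O(H)}$ choices of $T'$; fix one. By comparison of volumes, the vectors in a ball of radius $\rho\ge1$ have at most $(C\rho\sqrt b)^d$ possible roundings. Let $G$ be the number of rounded vectors that can occur.

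In (i), Lemma 9 and (3) give $\|v\|\le C\sqrt{\ell N_0}$. Hence
$$G\le(C\ell\omega b^2)^{d/2}=2^{(1+o(1))m^*}.$$

In (ii), case (b) of Lemma 9 gives $\|v\|\le C\sqrt{N_0}$. In case (a), inequality (4) places $v$ within $C\sqrt{bN_0}$ of one of fewer than $2L$ vectors determined by $c_0$ and $T'$. Hence
$$G\le2L(C\omega b^3)^{d/2}=2^{o(m^*)}.$$

*Counting the patterns of $\mathcal B$.* Fix also the rounded vector. Then $g(z)$ is an affine function of the letter indicators in the columns $T'$ and of one known integer: the sum of the rounded entries selected by $z$, divided by $\kappa$. The entries of $v$ have absolute value at most $\sqrt{N_0}$, so this integer has absolute value at most $L^3$.

On any $L^2$ regular sequences, each of $c^\pm$ accepts at most $L^{10}$ windows, by (7). By Lemma 1, the accepted windows are determined by at most $3\sigma H+2$ integers of absolute value at most $L^{13}$. So $\mathcal B$ induces at most $GL^{O(H)}=G\,2^{o(m^*)}$ patterns on such sequences.

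*The undecided sequences.* Apply Lemma 8 to the maps $F=\mathbf 1[c^-\ne c^+]$, with a constant $a$. For each fixed $\xi\in(0,1)$, inequalities (6) and (7) give
$$\hat P_F(1)\log_2\frac1{\gamma+L^{-10}+\xi}\le a+3 .$$
Since $\xi$ is arbitrary, w.h.p. every pair in $\mathcal B$ disagrees on only $o(M)$ sample sequences. The labeling of $c$ is determined by the pattern of its pair and by its labels on these sequences. Hence there are at most $G\,2^{o(m^*)}$ labelings. □

## 5 Deriving a PSSM from Enough Examples

Write $\hat e(c)$ for the training error. We first bound how well a classifier can fit labels with which it is uncorrelated.

**Lemma 10.** Assume (2), $L/\ell\to\infty$ and $m/m^*\to\alpha>0$. Let the examples come from a target or from the null model. Consider a family of classifiers on which $\mathrm{Cov}(c(X),y)=o(1)$ uniformly. Then w.h.p. all its members satisfy
$$h(\hat e(c))\ge h(\beta)-1/\alpha-o(1).$$

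(Proof) By Theorem 2(i), Lemma 8 applies to the maps $F=(c(X),y)$ with $a=1/\alpha$. Let $P_1,P_2$ be the marginals of $P_F$. Since $P_2$ is bounded away from zero,
$$P_F(x,y)+\xi\le(P_1(x)+C\xi)P_2(y).$$
The divergence of a joint law from any product distribution is at least its mutual information. So the left side of (6) is at least $\hat I-\log_2(1+2C\xi)$, where $\hat I$ is the mutual information of $\hat P_F$.

W.h.p. the empirical entropy of the labels is $h(\beta)+o(1)$. Their empirical entropy given $c(X)$ is at most $h(\hat e(c))$. Thus $\hat I\ge h(\beta)-h(\hat e(c))-o(1)$. Let $\xi$ tend to zero. □

**Theorem 3.** Assume (2) and $L/\ell\to\infty$, and let $m/m^*\to\alpha$ with $\alpha J>1$. For every target and every fixed $\varepsilon>0$, w.h.p. every classifier whose training error is at most that of the target has error at most $\varepsilon$. In particular, this holds for every solution of Problem 1.

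(Proof) The target is nontrivial, so we may take it in normal form. W.h.p. its training error is $\nu+o(1)$.

Consider the trivial classifiers and the normal forms far from the target. By Lemmas 2 and 4, they have covariance $o(1)$ with $c_0(X)$, and hence with $y$. Since $h(\beta)-1/\alpha>h(\nu)$, Lemma 10 shows that w.h.p. all their training errors exceed $\nu$ by a positive constant.

Every classifier that does as well as the target is therefore equal to a normal form near it. By Theorem 2(ii), Lemma 8 applies with $a=0$ to the maps $\mathbf 1[c(X)\ne y]$ for these normal forms. So w.h.p., uniformly over such classifiers,
$$\Pr[c(X)\ne y]\le\hat e(c)+o(1)\le\nu+o(1).$$
By (1), $\mathrm{err}(c)=o(1)$. □

Theorems 1 and 3 establish the threshold $m^*/J$. The same arguments tell us how good a PSSM can appear when there is no motif.

**Theorem 4.** Assume (2) and $L/\ell\to\infty$. Draw $m$ examples from the null model with a fixed $\beta\in(0,1)$, where $m/m^*\to\alpha>0$.

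- (i) If $\alpha h(\beta)<1$, then w.h.p. some PSSM separates the positive from the negative sequences.
- (ii) If $\alpha h(\beta)>1$, then w.h.p. none does. The minimum training error converges in probability to the number $\nu^*\in(0,1/2)$ with $h(\nu^*)=h(\beta)-1/\alpha$.

(Proof) For (i), apply Theorem 1 with $\nu=0$ and $\beta_0=\beta$. The null model is within $o(1)$ of a model in which the examples are always separable.

In (ii), Lemma 10 applied to all classifiers gives the lower bound $\nu^*-o(1)$. For the upper bound, take any $\nu$ with $\nu^*<\nu<\min(\beta,1-\beta)$, and let $\beta_0=(\beta-\nu)/(1-2\nu)$. Then $\alpha J<1$. By Theorem 1, the null model is within $o(1)$ of a model in which the target has training error $\nu+o(1)$ w.h.p. □

The arrangement method of [1] takes time $(mn)^{O(L)}$. On random sequences it can be improved.

**Proposition 1.** Assume (2), and let $m\le L^{O(1)}$. W.h.p., $m$ random sequences have only $L^{O(L)}$ labelings by classifiers, and Problem 1 can be solved on them, for arbitrary labels, in time $L^{O(L)}n^{O(1)}$.

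(Proof) W.h.p. all the sequences are regular. A classifier then either accepts all of them or accepts at most $k=7mL^4$ windows in total. List the windows in any order. By Lemma 1, each prefix of the list has at most $(k+1)^{\sigma L+1}$ subsets of size at most $k$ that are cut out by a PSSM. Maintain these subsets while adding one window at a time, testing both extensions of each subset by linear programming. Return the best of the resulting classifiers and the classifier that accepts everything. □

**Corollary 1.** Let $C_0\ln n\le L=O(\ln n)$, and fix $0<\varepsilon<\min(\beta_0,1-\beta_0)$. Then $\Theta(m^*)$ examples are necessary and sufficient to achieve expected error at most $\varepsilon$ for every target. A suitable PSSM can be found w.h.p. in time $n^{O(\log\log n)}$.

(Proof) Necessity follows from Theorem 1. In this range, Proposition 1 bounds the number of labelings of $L^2$ random sequences by $2^{Cm^*}$. With $\alpha m^*$ examples, Lemma 8 shows that w.h.p. all training errors are within $O(\alpha^{-1/2})$ of their expectations. Take a large constant $\alpha$, solve Problem 1, and use (1). □

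## 6 Concluding Remarks

For i.i.d. sequences with $L/\ln n\to\infty$ and $\ln\ln L=o(\ln\ln n)$, we have shown that the derivation of a PSSM changes abruptly at $m^*/J$ examples. The upper bound holds for every target with a constant positive and negative rate. The lower bound concerns the worst case over targets, so a learner who knows in advance that the motif is simple may need fewer examples. The results are asymptotic. Since $\ln\ln n$ grows very slowly, the lower-order terms cannot be neglected at practical sequence lengths.

Several earlier results are related. For aligned examples in general position, Cover [4] showed that a linear classifier can fit about two random labels per parameter. Zia and Moses [15] bounded the probability that a motif of given information content appears by chance, in a model without negative sequences. Abrupt transitions in learning were predicted for perceptrons with binary weights [5] and proved for sparse linear regression [9]. In those models the parameters are discrete. Here they are arbitrary real numbers, and the transition is caused by taking the maximum over windows.

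We do not know whether the constant $1/2$ in $m^*$ remains correct when $L=\Theta(\ln n)$ or when $L$ is a power of $n$, or how the threshold changes for Markov backgrounds. We also do not know whether a polynomial-time algorithm can succeed with $O(m^*)$ examples.
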